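# Noise-Dominated Subspaces Learn Features: An Exponential Separation Between Dominant and Oblivious Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-efficient optimizers in the GaLore family keep their state in the leading singular subspace of a stochastic gradient. When noise dominates the gradient, this subspace is usually treated as a defect, to be repaired by random projections or a residual correction. We prove that it can instead be exponentially better than both a random subspace and the full space.

We study layer-wise training of a two-layer ReLU network on a multi-index target in dimension $d$ with information exponent $k\ge3$. With a dominant basis of constant rank, the SMRC and PMRC optimizers of Yang et al. (2026) use $\tilde O(d)$ samples to align neurons with every target direction in which the gradient noise has excess variance. Every bias-free ReLU teacher has such a direction. In contrast, every method that combines minibatch gradients through data-independent matrices needs $\tilde\Omega(d^{k-1})$ samples to find any target direction. This covers full-space momentum SGD and SMRC with random bases, at all step sizes. The advantage of SMRC disappears once its residual weight is well above $d^{-1/2}$. On a standard hard family of teachers with $2k$ neurons, the gap is $d\cdot\mathrm{poly}(k,\log d)$ versus $d^{k/2}$ samples, where $k$ can be a power of $d$.

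## 1 Introduction

GaLore (Zhao et al., 2024) saves memory by projecting each gradient onto the top singular vectors of a recent stochastic gradient. He et al. (2025) showed that noise can determine these vectors and prevent convergence, and they proposed random bases instead. Yang et al. (2026) keep the dominant basis and add back the discarded gradient with a weight $\gamma$. Their methods, SMRC and PMRC, attain the $O(T^{-1/4})$ rates of momentum SGD and Muon.

Those guarantees hold for every basis, and plain SGD attains the same rate with no state. They therefore leave the main design choice unexplained. *Is a gradient-dependent basis better than a random one, especially when it is computed mostly from noise?* We show that it can be exponentially better, and that it can beat full-space momentum SGD by the same margin.

**Feature learning with a dominant basis.** The mean of a gradient is linear in the label, whereas its covariance is quadratic in the label. The covariance can thus identify the relevant input directions even when the mean is exponentially small. We show that the SVD of a single minibatch gradient extracts these directions. Fresh noise, projected onto them, then moves the neurons into the relevant subspace. One large step gives nearly exact alignment (Theorem 1), and on sufficiently hard targets small steps give weak recovery (Theorem 2).

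**Lower bounds.** We prove a sample lower bound of $\tilde\Omega(d^{k-1})$ for all oblivious linear methods under the true minibatch noise (Theorem 3). Such methods may have low rank and arbitrary step sizes, so their iterates need not resemble an isotropic random walk. We handle them by flattening the top of the spectrum of the accumulated noise covariance. We also show that no basis helps SMRC when $\gamma\gg d^{-1/2}$ and $k$ is large (Theorem 4).

Section 6 applies these results to ReLU teachers. The lower bounds concern layer-wise training with the correlation loss, and they do not cover Adam or Muon.

## 2 Related Work

### 2.1 The Choice of Subspace

Residual correction goes back to Fira (X. Chen et al., 2024). Other remedies for noisy bases use occasional full-rank updates (Pan et al., 2025) or mix dominant and random directions (Bai et al., 2026). Thomas (2026) argues that the estimated subspace is largely non-identifiable in practice. The convergence theorems in this literature aim to recover the guarantee of a full-space optimizer. We know of no earlier theorem in which a dominant basis gives a superpolynomial improvement over that optimizer.

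### 2.2 Feature Learning and the Information Exponent

Online SGD learns a single-index model with information exponent $k\ge3$ from about $d^{k-1}$ samples (Ben Arous et al., 2021). Barzilai and Shamir (2026) prove a lower bound of this order for vanilla SGD with step size $O(d^{-1/2})$, by comparing the growth of a neuron's norm with that of its overlap. We use their comparison and extend it, for two-layer ReLU networks, to arbitrary matrix-valued coefficients.

The barrier can be avoided by reusing batches (Dandi et al., 2024; Lee et al., 2024), changing the loss (Joshi et al., 2024), or updating both layers on the same sample (Tsiolis et al., 2025). These methods put a nonlinear function of the label into the *mean* update. In SMRC, each fresh gradient contributes in expectation only a linear image of the true gradient, which is negligible here.

The matrix $\sum_i y_i^2x_ix_i^\top$ in our analysis is a classical spectral estimator (Netrapalli et al., 2013; Mondelli and Montanari, 2018). S. Chen et al. (2021) use a related matrix and homogeneity to learn deep ReLU networks by a specialized algorithm. Taking one large step and then refitting the readout follows Ba et al. (2022) and Damian et al. (2022).

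## 3 Notation and Assumptions

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The standard normal distribution function and density are $\Phi$ and $\phi$.

**Data.** Let $U\in\mathbb R^{d\times s}$ be a uniformly random matrix with orthonormal columns. A sample is a pair $(x,y)$ with
$$x=Uz+(I-UU^\top)\xi,$$
where $U$, $(z,y)\in\mathbb R^s\times\mathbb R$ and $\xi\sim N(0,I_d)$ are independent. If $z$ is standard Gaussian, so is $x$. The *alignment* of a vector $w$ is $\mathrm{al}(w)=|U^\top w|/|w|$.

**Training.** The first layer $W\in\mathbb R^{d\times n}$ has columns $w_j$, and its initial value $W_1$ has independent $N(0,1/d)$ entries. It is trained on the correlation loss
$$F(W)=-\mathbb E\Big[y\sum_{j=1}^n a_j\,\mathrm{relu}(w_j^\top x-b)\Big],$$
with fixed signs $a_j$ and a fixed bias $b\ge0$. This is the small-output limit of the squared loss. For a batch of size $B$, column $j$ of the stochastic gradient is
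$$-\frac{a_j}{B}\sum_{i=1}^B h(w_j;x_i,y_i),\qquad h(w;x,y)=y\,\mathbf 1\{w^\top x>b\}\,x.\tag{1}$$
Every batch is fresh. A single parameter $\Lambda$ bounds the regularity of the problem.

**Assumption 1 (Regularity).** We have $\mathbb Ey^2=1$, $\mathbb E\exp(|z|^2/\Lambda^2)\le2$ and $\mathbb E\exp(|y/\Lambda|^\alpha)\le2$ for some $\alpha>0$. The matrix $S=\mathbb E[y^2zz^\top]$ satisfies $S\succeq\Lambda^{-1}I$.

**Assumption 2 (Information exponent).** For some $k\ge3$, we have $\mathbb E[y\,\pi(z)]=0$ for every polynomial $\pi$ of degree less than $k$.

Define
$$\Sigma=\mathbb E[y^2xx^\top]=I+U(S-I)U^\top.$$
Let $\mathcal V\subseteq\mathrm{span}(U)$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $1+1/\Lambda$. These are the directions of excess variance.

**Constants.** The parameters $s$ and $\alpha$ are fixed, as are $r$ in Section 4 and $K$ in Section 5. In each theorem, $C$ is a sufficiently large constant, $d$ is sufficiently large, and
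$$2\log d\le\Lambda\le d^c$$
for a sufficiently small $c>0$. These thresholds depend only on the fixed parameters. In particular, $k$ may grow with $d$.

## 4 Feature Learning with a Dominant Basis

We use the updates of Yang et al. (2026), including the residual cap $\rho$ from their implementation of PMRC.

> **Algorithm 1: SMRC and PMRC with a dominant basis**
>
> **Input:** rank $r$, step size $\eta$, $\beta\in(0,1]$, $\gamma\ge0$, cap $\rho$, batch sizes $B,B'$
>
> 1. Compute a gradient $G_0$ at $W_1$ from $B$ samples.
> 2. Let $P$ contain its top $r$ left singular vectors. Set $Q=I-PP^\top$ and $M_0=0$.
> 3. For $t=1,2,\dots$, compute $G_t$ at $W_t$ from $B'$ samples, set $M_t=(1-\beta)M_{t-1}+\beta P^\top G_t$, and update:
>    - **SMRC:** $W_{t+1}=W_t-\eta(PM_t+\gamma QG_t)$.
>    - **PMRC:** $W_{t+1}=W_t-\eta(P\,\mathrm{msign}(M_t)+\hat\gamma_tQG_t)$, where $\hat\gamma_t=\min\{\gamma,\ \rho\|\mathrm{msign}(M_t)\|_F/\|QG_t\|_F\}$.

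Here $\mathrm{msign}$ replaces all nonzero singular values by one. Throughout this section, we fix $r\ge s+1$ and take
$$B=\lceil d\Lambda^{C_1}\rceil,\qquad p:=\Phi(-b)=\Lambda^{-C_2},\qquad n=\lceil d\Lambda^{C_3}\rceil,\tag{2}$$
with constants $C_1,C_2,C_3$ chosen in Appendix A.1. For a fixed target, the batch size and width are $\tilde O(d)$, and the bias is $O(\sqrt{\log\log d})$.

### 4.1 One Large Step

The bias makes the activation patterns of different samples nearly uncorrelated. Consequently, $G_0G_0^\top$ is close to a multiple of $\Sigma$ plus a rank-one term, and $\mathrm{span}(P)$ nearly contains $\mathcal V$. The next gradient scatters the neurons in all directions of this small subspace.

**Theorem 1 (Dominant basis).** *Let Assumptions 1 and 2 hold, and let $\Lambda^C\le B'\le B$. Take one step of Algorithm 1, using either*

- *SMRC with $\eta\ge\Lambda^C\sqrt{B'}/\beta$ and $\gamma\le\beta\Lambda^{-C}d^{-1/2}$, or*
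- *PMRC with $\eta\ge\Lambda^C\sqrt n$, any $\gamma$, and $\rho\le\Lambda^{-C}$.*

*With probability $1-O(1/\Lambda)$, every unit vector $v\in\mathcal V$ has a neuron $j$ with*
$$\Big|\frac{w_{2,j}}{|w_{2,j}|}-v\Big|\le\frac1\Lambda.$$
*If the cap satisfies only $\rho\le\Lambda$ and $\mathcal V\ne\{0\}$, then with the same probability PMRC produces a neuron of alignment at least $\Lambda^{-C}$.*

**Remark 1.** The algorithm uses at most $2B$ samples, regardless of $k$. By Lemma 1 below, each column of $\nabla F(W_1)$ has norm at most $(\Lambda^{O(1)}/\sqrt d)^{k-1}$ with high probability. For large $k$, both the basis and the update consist almost entirely of noise.

### 4.2 Small Steps

A large step is not essential. With small steps, each neuron diffuses mainly inside $\mathrm{span}(P)$.

**Theorem 2 (Small steps).** *Let Assumptions 1 and 2 hold with $\mathcal V\neq\{0\}$. Run SMRC with $\gamma\le d^{-1/2}$, $\eta\le\beta\Lambda^{-C}$ and any $B'\ge1$ for $T=\lceil B'/\eta^2\rceil$ steps. Suppose $TB'\le\min\{\Lambda^k,e^\Lambda\}$. Then each neuron $j$ satisfies*
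$$\max_{t\le T+1}\mathrm{al}(w_{t,j})\ge\Lambda^{-C}$$
*with probability $1-O(1/\Lambda)$.*

**Remark 2.** For $k\ge\log d$ and constant $\beta$, one may take $\eta=\gamma=d^{-1/2}$ and $B'=\Lambda^{O(1)}$. This uses $d\Lambda^{O(1)}$ samples. Up to powers of $\Lambda$, it is the scaling $\eta\approx\min\{\gamma,T^{-1/2}\}$ prescribed by Yang et al. (2026).

## 5 Lower Bounds

In this section, $n\le e^\Lambda$ and $0\le b\le\sqrt{K\log\Lambda}$ for a fixed $K$. This includes the network in (2). We write $N$ for the total number of samples used in updates.

### 5.1 Oblivious Bases

Call a method *oblivious* if
$$W_t=W_1-\sum_{i<t}A_{t,i}G_i,\tag{3}$$
where the matrices $A_{t,i}\in\mathbb R^{d\times d}$ are jointly independent of $U$, $W_1$ and the data. Their ranks and norms are unrestricted. Examples include momentum SGD with any schedule and its randomly projected versions.

Multi-stage SMRC changes its basis at prescribed times. At each change, it subtracts $\eta\frac{1-\beta}{\beta}PM_t$ from the weights and resets the momentum. Unrolling the recursion gives
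$$W_t=W_1-\eta\sum_{i<t}\big(c_{t,i}P_iP_i^\top+\gamma Q_i\big)G_i.\tag{4}$$
Here $P_i$ is the basis used at step $i$. The coefficient $c_{t,i}$ equals $1$ for completed stages and $1-(1-\beta)^{t-i}$ for the current stage. Thus SMRC with fixed or random bases is oblivious.

**Theorem 3 (Oblivious methods).** *Let Assumptions 1 and 2 hold. Run any oblivious method with batch size at least $\Lambda^C$ and*
$$N\le\min\{(d/\Lambda^C)^{k-1},\,e^\Lambda\}.$$
*With probability $1-e^{-\Omega(\Lambda^2)}$, all $t$ and $j$ satisfy $\mathrm{al}(w_{t,j})\le\Lambda^C/\sqrt d$.*

**Remark 3.** Up to powers of $\Lambda$, this is the alignment at initialization. No oblivious choice of projection, preconditioner, momentum or schedule improves the exponent $k-1$ of online SGD.

### 5.2 Large Residual Weights

The residual adds noise in $d-r$ dimensions. If its weight is too large, this noise overwhelms any progress inside the subspace.

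**Theorem 4 (Residual weight).** *Let Assumptions 1 and 2 hold. Run multi-stage SMRC with rank at most $d/2$, batch size at least $\Lambda^C$, and any $\eta>0$ and $\beta\in(0,1]$. Each basis may depend on $U$ and on all earlier samples. Suppose $\bar\gamma:=\min\{\gamma,1\}\ge\Lambda^C/\sqrt d$ and*
$$N\le\min\{(\bar\gamma^2d/\Lambda^C)^{k-1},\,e^\Lambda\}.$$
*With probability $1-e^{-\Omega(\Lambda^2)}$, all $t$ and $j$ satisfy $\mathrm{al}(w_{t,j})\le\Lambda^C/(\bar\gamma\sqrt d)$.*

**Remark 4.** For $k\ge\log d$, Theorems 2 and 4 place the threshold for weak recovery from $d\Lambda^{O(1)}$ samples at $\gamma=d^{-1/2}$, up to powers of $\Lambda$. At this value, the residual and the projected update have comparable Frobenius norms. The residual cap, which Yang et al. (2026) introduced for stability, keeps PMRC from exceeding this scale. Their choice $\rho=4$ is covered by the last claim of Theorem 1.

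## 6 Separations for ReLU Teachers

Now let $z\sim N(0,I_s)$ and $y=f(z)$ with $\mathbb Ef^2=1$. In both corollaries, all methods train the network (2). Algorithm 1 uses the parameters of Theorem 1, and oblivious methods use batch size at least $\Lambda^C$.

**Corollary 1 (Every bias-free teacher).** *Let $f$ be a fixed bias-free ReLU network of any depth with information exponent $k\ge3$, and set $\Lambda=k\log d$. With probability $1-o(1)$, Algorithm 1 produces a neuron of alignment $1-o(1)$ from $\tilde O(d)$ samples. Any oblivious method keeps all alignments at $\tilde O(d^{-1/2})$ for $\tilde\Omega(d^{k-1})$ samples, with probability $1-o(1)$.*

To compare prediction errors, we refit the readout. Let $\mathrm{err}_R(W)$ be the infimum of
$$\mathbb E\Big(y-\sum_j u_j\,\mathrm{relu}\big(w_j^\top x/|w_j|-b_j\big)\Big)^2$$
over all $b_j$ and all $u$ with $\sum_j|u_j|\le R$. We use the teachers that Diakonikolas et al. (2020) constructed to defeat correlational statistical queries:
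$$f_k(z)=c_k\sum_{l=1}^{2k}(-1)^l\,\mathrm{relu}(v_l^\top z),\qquad v_l=\Big(\cos\frac{\pi l}k,\ \sin\frac{\pi l}k\Big),$$
where $c_k>0$ normalizes $f_k$.

**Corollary 2 (Exponential separation).** *There is an absolute constant $c'>0$ with the following property. Let $k\ge4$ be even, $\varepsilon\in(0,1)$ and $k/\varepsilon\le d^{c'}$. Take $f=f_k$, $r=3$ and $\Lambda=k^2\varepsilon^{-1}\log d$. Each of the following holds with probability $1-O(1/\Lambda)$.*

1. *Algorithm 1 reaches $\mathrm{err}_{2k^2}(W_2)\le\varepsilon^2$ from $d\cdot\mathrm{poly}(k,1/\varepsilon,\log d)$ samples.*
2. *Any given oblivious method with at most $d^{k/2}$ samples has $\mathrm{err}_{d^{k/4}}(W_t)\ge1-2d^{-k/12}$ at every iterate.*

**Remark 5.** The zero predictor has error $1$. When $k$ is a small power of $d$, rank-three SMRC learns from polynomially many samples. Replacing its basis by a random one, or by the full space, makes the required number exponential in a power of $d$.

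## 7 Conclusion

The dominant subspace of a noisy gradient can carry information that is practically absent from the mean gradient, and subspace optimizers can use it. This gives an exponential separation between dominant and oblivious bases, which stationarity bounds valid for every basis cannot detect. Our upper bounds use sparsely firing neurons and recover only directions of excess variance. Extending the lower bounds to full-space Muon, or to joint training of both layers, remains open.

### AI use statement

The results and text of this paper were produced by an AI system. No experiments were run.

## A Proofs of the Theorems

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\Lambda^2)}$. We only intersect $e^{O(\Lambda)}$ such events. Exponents written as $O(1)$ depend on the fixed parameters, but not on the large constants being chosen. The constant $c$ is chosen last, so any fixed power of $\Lambda$ is smaller than any fixed positive power of $d$ that appears.

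Assumption 1 and Gaussian concentration give two facts.

- **(F1)** For fixed $U$ and a fixed matrix $A\ne0$, each of $|y|$, $|z|$ and $|Ax|/\|A\|_F$ is at most $\Lambda^{O(1)}$ w.o.p. In particular, $|z|\le\Lambda^2$ w.o.p. Their moments of bounded order are also $\Lambda^{O(1)}$. By Cauchy–Schwarz, truncation at these levels changes such moments by $e^{-\Omega(\Lambda^2)}$.
- **(F2)** If $A$ is independent of $U$, then $\|AU\|_F\le\Lambda^{O(1)}\|A\|_F/\sqrt d$ w.o.p. The same holds with a column of $W_1$ in place of $U$.

The first lemma shows that the loss is flat away from $\mathrm{span}(U)$. All lemmas are proved in Appendix B.

**Lemma 1.** *If $\mathrm{al}(w)\le\theta\le1/2$, then for every $b\in\mathbb R$,*
$$|\mathbb Eh(w;x,y)|\le\mu(\theta):=(\Lambda^{O(1)}\theta)^{k-1},\qquad \big|\mathbb E[y\,\mathrm{relu}(w^\top x/|w|-b)]\big|\le(\Lambda^{O(1)}\theta)^k.$$

### A.1 Proof of Theorem 1

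We need one lemma for the basis and one for the projected gradient.

**Lemma 2.** *Fix $C_0$, and choose $C_1,C_2,C_3$ sufficiently large, in this order. With probability $1-O(1/\Lambda)$, every unit $v\in\mathcal V$ satisfies $|Qv|\le\Lambda^{-C_0}$.*

**Lemma 3.** *Let $p^{-5}\le B'\le B$, and let $\zeta_1,\dots,\zeta_n\in\mathbb R^r$ be the columns of*
$$\Xi=-\sqrt{\Lambda B'/p}\;P^\top G_1.$$
*With probability $1-O(1/\Lambda)$, we have $\|\Xi\|_F^2\le\Lambda^{O(1)}n$ and $\|G_1\|_F^2\le\Lambda^{O(1)}nd/B'$. Moreover, let $0<\delta\le1/2$. With probability at least $1-\Lambda^{O(1)}p\,\delta^{-3r}$, every ball of radius $\delta$ centered on the unit sphere contains at least $\Lambda^{-O(1)}\delta^rn$ of the $\zeta_j$.*

Lemma 3 with $\delta=1/2$ gives $|\Xi^\top e|^2\ge\Lambda^{-O(1)}n$ for every unit $e$. Hence all singular values of $\Xi$ are within a factor $\Lambda^{O(1)}$ of $\sqrt n$.

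Both updates have the form
$$W_2=W_1+\eta(PA\Xi+E),$$
where the columns $E_j$ of the residual lie in the range of $Q$. For SMRC, $A=\beta\sqrt{p/(\Lambda B')}\,I$ and $\|E\|_F\le\gamma\|G_1\|_F$. For PMRC, $A=(\Xi\Xi^\top)^{-1/2}$ and $\|E\|_F\le\rho\sqrt r$.

Let $\sigma=\lambda_{\min}(A)$ and $\epsilon=\|E\|_F/(\sigma\sqrt n)$. In both cases, the parameter choices give
$$\|A\|\le\Lambda^{O(1)}\sigma,\qquad \frac1{\eta\sigma}\le\Lambda^{O(1)+C_2-C},\qquad \epsilon\le\Lambda^{O(1)+C_2-C}.$$

Fix a unit $v\in\mathcal V$. Choose $\kappa$ so that $e=\kappa A^{-1}P^\top v$ is a unit vector, and note that $\kappa\ge\sigma$. At least $\Lambda^{-O(1)}\delta^rn$ neurons satisfy $|\zeta_j-e|\le\delta$. One of them therefore has $|E_j|\le\Lambda^{O(1)}\delta^{-r/2}\epsilon\sigma$. Since $PAe=\kappa(v-Qv)$ and $|w_{1,j}|\le2$ w.o.p., this neuron satisfies
$$\Big|\frac{w_{2,j}}{\eta\kappa}-v-\frac{E_j}\kappa\Big|\le\frac2{\eta\sigma}+\Lambda^{-C_0}+\Lambda^{O(1)}\delta,\qquad \frac{|E_j|}\kappa\le\Lambda^{O(1)}\delta^{-r/2}\epsilon.\tag{5}$$

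Choose $\delta$ to be a sufficiently small power of $\Lambda$. Then choose $C_0\ge3$, $C_1$, $C_2$, $C_3$ and $C$ sufficiently large, in this order. All failure probabilities are then $O(1/\Lambda)$, and both right-hand sides in (5) are at most $1/(4\Lambda)$. Normalizing a vector at most doubles its distance to a unit vector, which proves the first claim.

If only $\rho\le\Lambda$, then (5) holds with $\epsilon\le\Lambda^{O(1)}$. Since $|v^\top E_j|\le|Qv|\,|E_j|$, a sufficiently large $C_0$ gives
$$v^\top w_{2,j}\ge\eta\kappa/2,\qquad |w_{2,j}|\le\eta\kappa\,\Lambda^{O(1)}\delta^{-r/2}.$$
This proves the second claim. ∎

### A.2 Proof of Theorem 2

We first describe a stopping construction that is also used for the lower bounds. Call $w$ *$\theta$-flat* if $|w|\ge1/2$ and $\mathrm{al}(w)\le\theta$. We always take $\theta\le\Lambda^{-3}$.

Fix a neuron $j$, and let $\tau$ be the first time at which it is not $\theta$-flat. Define $\tilde w_t$ by column $j$ of (3) or (4), with the same matrices and samples, but evaluate the gradients at times $i\ge\tau$ at a fixed unit vector orthogonal to $U$. Then $\tilde w_t=w_{t,j}$ for $t\le\tau$. Enumerating the individual samples by $\iota$, we have
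$$\tilde w_t=w_{1,j}+\sum_\iota L_\iota h_\iota.\tag{6}$$
Each $h_\iota$ is the function $h$ of (1), evaluated at a predictable $\theta$-flat point. The matrix $L_\iota$ depends on $t$ and is constant on each batch.

**Lemma 4.** *Suppose $N\le e^\Lambda$ and $N\mu(\theta)^2\le1$. Let $D_\iota$ be predictable matrices with $\|D_\iota\|_F\le m_\iota$ w.o.p., where the $m_\iota$ are fixed in advance. Then w.o.p. every partial sum of $\sum_\iota D_\iota h_\iota$ has norm at most $\Lambda^{O(1)}(\sum_\iota m_\iota^2)^{1/2}$.*

**Lemma 5.** *Let $w$ be $\Lambda^{-3}$-flat, $0\le b\le\Lambda$, $q=\Phi(-3b-1)$ and $h=h(w;x,y)$.*

1. *If $\|DU\|_F\le\Lambda^{-3}\|D\|_F$, then $\mathbb E|Dh|^2\ge q\|D\|_F^2/4$.*
2. *If $|e-v|\le\Lambda^{-3}$ for a unit $v\in\mathcal V$, then $\mathbb E(e^\top h)^2\ge q/4$.*

Condition on $U$, $W_1$ and $P$, on the event of Lemma 2. Fix a unit $v\in\mathcal V$ and let $e=(PP^\top+\gamma Q)v$, so that $|e-v|\le\Lambda^{-3}$. For a large constant $C'$, put
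$$\Delta=\Lambda^{-C'},\qquad\theta=q\Delta/\Lambda^2,\qquad T'=\lceil\Delta^2B'/\eta^2\rceil\le T.$$
For large $C$, we have $\theta\ge\Lambda^{-C}$ and $\Delta^2\le\eta^2T'/B'\le2\Delta^2$. Since $N=TB'\le\Lambda^k$ and $k\ge3$,
$$\sqrt N\,\mu(\theta)\le\theta\,(\Lambda^{O(1)}\theta)^{k-2}\le\theta/4.\tag{7}$$

By (4), $\|L_\iota\|_F^2\le(\eta/B')^2(r+1)$. Lemma 4 gives $|\tilde w_t-w_{1,j}|\le\Lambda^{O(1)}\Delta$. Hence $1/2\le|\tilde w_t|\le2$ w.o.p. for all $t\le T'+1$.

Let $g_i$ be $a_j$ times the average of the $h_\iota$ in batch $i$. Then
$$v^\top\tilde w_t=v^\top w_{1,j}+\eta\sum_{i<t}e^\top g_i-\eta\sum_{i<t}(1-\beta)^{t-i}v^\top PP^\top g_i.$$
The first two terms are the $v$-coordinate of the virtual iterate of Yang et al. (2026). W.o.p., the first term is at most $\Lambda^{O(1)}/\sqrt d\le\theta/2$ in absolute value, and the last is at most $\Lambda^{O(1)}\eta/\beta\le\theta/2$.

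Truncate the summands $e^\top h_\iota$ as in (F1). The middle term then equals, w.o.p., a martingale $X_t$ plus a drift. By (7) and $\eta T'\le\sqrt N$, the drift is at most $\theta/2$. The increments of $X_t$ are at most $\Lambda^{O(1)}\eta\le\theta$. By Lemma 5, their conditional variances are at least $\eta^2q/(8B')$. Optional stopping for $X_t^2$, at the exit from $[-4\theta,4\theta]$, gives
$$\Pr\Big(\max_{t\le T'+1}|X_t|\le4\theta\Big)\le\frac{(5\theta)^2}{q\Delta^2/8}\le\frac1\Lambda.$$

Outside these failure events, $|v^\top\tilde w_t|>2\theta\ge\theta|\tilde w_t|$ for some $t\le T'+1$. Thus $\tau\le T'+1$. Since $|w_{\tau,j}|=|\tilde w_\tau|\ge1/2$, we conclude that $\mathrm{al}(w_{\tau,j})>\theta$. ∎

### A.3 Proof of Theorem 3

In Section 5 we have $q\ge\Lambda^{-O(1)}$. The following lemma shows that noise spread over many directions must increase the norm.

**Lemma 6.** *In the setting of Lemma 4, let $\|D_\iota\|_F=m_\iota$ be constant on each batch. Set $V=\sum_\iota m_\iota^2$ and $Y_\iota=Y_{\iota-1}+D_\iota h_\iota$, where $|Y_0|\ge0.9$. Suppose that $\|D_\iota U\|_F\le\vartheta m_\iota$ and that, w.o.p.,*
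$$|D_\iota^\top Y_{\iota-1}|\le\vartheta m_\iota(1+\sqrt V).$$
*If $1/\vartheta$ and the batch size exceed a sufficiently large power of $\Lambda$, then w.o.p. the final value $Y$ satisfies $|Y|^2\ge1/2+qV/8$.*

Set $\theta=\Lambda^{C'}/\sqrt d$ for a large constant $C'$. For $C$ large relative to $C'$, the bound on $N$ gives $N\mu(\theta)^2\le1$. It suffices to show that each $\tilde w_t$ is $\theta$-flat w.o.p. A union bound over $t$ and $j$ then shows that no neuron ever stops being $\theta$-flat.

Fix $t$ and $j$, and condition on the matrices $A_{t,i}$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_\iota L_\iota L_\iota^\top$, with orthonormal eigenvectors $e_i$. Let $\ell$ be a sufficiently large power of $\Lambda$, rounded up, and define
$$\Pi=\sum_{i\le\ell}e_ie_i^\top,\qquad H=I-\Pi+\sum_{i\le\ell}\sqrt{\lambda_\ell/\lambda_i}\;e_ie_i^\top,$$
with $0/0=0$. The contraction $H$ lowers the top $\ell$ eigenvalues to $\lambda_\ell$. With $D_\iota=HL_\iota$, $m_\iota=\|D_\iota\|_F$ and $V=\sum_\iota m_\iota^2$, we obtain
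$$\Big\|\sum_\iota D_\iota D_\iota^\top\Big\|\le\lambda_\ell\le V/\ell.\tag{8}$$

All these matrices are independent of $U$ and $W_1$, so (F2) applies to them and to their products. We condition on $U$ and $W_1$ satisfying the resulting bounds.

**The norm.** Take $Y_0=Hw_{1,j}$, so that the final value is $Y=H\tilde w_t$. By (F2), $|Y_0|\ge|w_{1,j}|-|\Pi w_{1,j}|\ge0.9$ and $\|D_\iota U\|_F\le\Lambda^{O(1)}m_\iota/\sqrt d$. For each $\iota$, (8) gives
$$\sum_{\iota'}\|D_\iota^\top D_{\iota'}\|_F^2\le m_\iota^2V/\ell.$$
Applying (F2) to $D_\iota^\top Hw_{1,j}$ and Lemma 4 to the matrices $D_\iota^\top D_{\iota'}$, we get, w.o.p.,
$$|D_\iota^\top Y_{\iota-1}|\le\Lambda^{O(1)}m_\iota\big(d^{-1/2}+\sqrt{V/\ell}\big).$$
Lemma 6 therefore applies with $\vartheta=\Lambda^{O(1)}/\sqrt\ell$. Since $|\tilde w_t|\ge|Y|$, it yields
$$|\tilde w_t|\ge1/2,\qquad1+\sqrt V\le\Lambda^{O(1)}|\tilde w_t|.\tag{9}$$

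**The overlap.** Since $(I-\Pi)H=I-\Pi$, equation (6) gives
$$U^\top\tilde w_t=U^\top\Pi\tilde w_t+U^\top(I-\Pi)w_{1,j}+\sum_\iota U^\top(I-\Pi)D_\iota h_\iota.$$
By (F2), $\|\Pi U\|_F\le\Lambda^{O(1)}\sqrt{\ell/d}$ and $\|U^\top(I-\Pi)D_\iota\|_F\le\Lambda^{O(1)}m_\iota/\sqrt d$. Lemma 4 and (9) now imply
$$|U^\top\tilde w_t|\le\frac{\Lambda^{O(1)}}{\sqrt d}\big(\sqrt\ell\,|\tilde w_t|+1+\sqrt V\big)\le\Lambda^{O(1)}\sqrt{\ell/d}\;|\tilde w_t|.$$
The choice of $\ell$ does not depend on $C'$, so the right-hand side is at most $\theta|\tilde w_t|$ for large $C'$. ∎

### A.4 Proof of Theorem 4

Use the stopping construction with $\theta=\Lambda^{C'}/(\bar\gamma\sqrt d)$, keeping the bases of the original run. For $C$ large relative to $C'$, we have $\theta\le\Lambda^{-3}$ and $N\mu(\theta)^2\le1$.

Take $D_\iota=L_\iota$ and $Y_0=w_{1,j}$. By (4), $D_\iota$ is predictable and is a fixed multiple of $c_{t,i}P_iP_i^\top+\gamma Q_i$. Its Frobenius norm $m_\iota$ is therefore deterministic. Because $0\le c_{t,i}\le1$ and $Q_i$ has rank at least $d/2$,
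$$\|D_\iota\|\le\vartheta_0m_\iota,\qquad\vartheta_0=\sqrt2/(\bar\gamma\sqrt d).$$

Thus $\|D_\iota U\|_F=\|U^\top D_\iota\|_F\le\sqrt s\,\vartheta_0m_\iota$. Lemma 4 gives $|Y_\iota|\le\Lambda^{O(1)}(1+\sqrt V)$ w.o.p. Hence Lemma 6 applies with $\vartheta=\Lambda^{O(1)}\vartheta_0$, and (9) holds. Applying Lemma 4 to the matrices $U^\top D_\iota$ gives
$$|U^\top\tilde w_t|\le\Lambda^{O(1)}\big(d^{-1/2}+\vartheta_0\sqrt V\big)\le\theta|\tilde w_t|$$
for large $C'$. A union bound over $t$ and $j$ completes the proof. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** The function $f$ is Lipschitz and positively homogeneous of degree one. Since $f\ne0$ and $z$ has a density, $S\succ0$. Assumption 1 thus holds for large $d$, with $\alpha=2$. The radius and direction of $z$ are independent, so
$$\mathrm{tr}\,S=\mathbb E[f^2|z|^2]=\frac{\mathbb E|z|^4}{\mathbb E|z|^2}\,\mathbb Ef^2=s+2.\tag{10}$$
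Hence $S$ has an eigenvalue at least $1+2/s$, and $\mathcal V\ne\{0\}$. Theorems 1 and 3 give the claim, since $e^\Lambda=d^k$. ∎

**Corollary 2.** Rotation by $\pi/k$ changes the sign of $f_k$. Its angular Fourier series therefore contains only odd multiples of $k$, which gives Assumption 2. The symmetric matrix $S$ commutes with this rotation, so it is scalar. By (10), $S=2I$ and $\mathcal V=\mathrm{span}(U)$.

For even $k$, the coefficient of $\cos kt$ in $\mathrm{relu}(\cos t)$ has absolute value $2/(\pi(k^2-1))$. The corresponding coefficient of $f_k/c_k$ on the unit circle is $2k$ times as large, and so is at least $1/k$. Thus $1=\mathbb Ef_k^2\ge c_k^2/k^2$. The coefficients of $f_k$ consequently have $\ell_1$ norm at most $2k^2$, and Assumption 1 holds.

Theorem 1 gives a normalized neuron within $1/\Lambda$ of each $Uv_l$. Copying the teacher's coefficients onto these neurons, with zero biases, gives $L^2$ error at most $2k^2/\Lambda\le\varepsilon$.

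For small $c'$, we have $d^{k/2}\le\min\{(d/\Lambda^C)^{k-1},e^\Lambda\}$. By Theorem 3 and Lemma 1, every normalized feature of an oblivious method has correlation at most $d^{-k/3}$ with $y$, for every bias. A readout of $\ell_1$ norm at most $d^{k/4}$ therefore has squared error at least $1-2d^{-k/12}$. ∎

## B Proofs of Supporting Lemmas

We use three published inequalities.

- **Covariance estimation** (Tropp, 2015, Section 1.6.3). Take $m$ i.i.d. vectors in $\mathbb R^l$ with squared norm at most $R$ and second moment $A$. Their empirical second moment $\hat A$ satisfies
$$\mathbb E\|\hat A-A\|\le\sqrt{2R\|A\|\log(2l)/m}+R\log(2l)/m.$$
- **Berry–Esseen** (Bentkus, 2003). Take $m$ i.i.d. centered vectors $X_i\in\mathbb R^l$ with identity covariance. On every convex set, the law of $m^{-1/2}\sum_iX_i$ differs from $N(0,I)$ by $O(l^{1/4}\,\mathbb E|X_1|^3/\sqrt m)$.
- **Vector Azuma** (Pinelis, 1994, Theorem 3.5). A Hilbert-space martingale that starts at zero and has increments bounded by $b_i$ reaches norm $t$ with probability at most $2\exp(-t^2/(2\sum_ib_i^2))$.

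### B.1 Proof of Lemma 1

Rescaling $b$, we may assume $|w|=1$. Write $w=Uv+\chi\omega$, where $\omega$ is a unit vector orthogonal to $U$, $|v|\le\theta$ and $\chi\ge1/2$. Then
$$\mathbb E[h\mid z,y]=y\big(\Phi(t)Uz+\phi(t)\omega\big),\qquad t=(v^\top z-b)/\chi.$$
Fourier inversion gives $\|\phi^{(l)}\|_\infty\le l^{l/2}$ for $l\ge1$.

Put $l=k-1$, and expand $\Phi$ and $\phi$ around $-b/\chi$ to degree $l-1$. The polynomial terms have degree less than $k$ in $z$, so they vanish by Assumption 2. The remainder gives
$$|\mathbb Eh|\le\frac{l^{l/2}}{l!}(2\theta)^l\,\mathbb E\big[|y|(1+|z|)|z|^l\big].$$
Assumption 1 implies $\mathbb E|z|^{2l}\le2\,l!\,\Lambda^{2l}$. By Cauchy–Schwarz and $l^l\le e^l\,l!$, the right-hand side is at most $\Lambda^{O(1)}(2\sqrt e\,\Lambda\theta)^l$.

For the second bound, $\mathbb E[\mathrm{relu}(w^\top x-b)\mid z,y]=\chi\Psi(t)$, where $\Psi'=\Phi$. Expand $\Psi$ to degree $k-1$ and repeat the estimate with $l=k$. ∎

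### B.2 Proof of Lemma 2

Let $\delta$ be a sufficiently small power of $\Lambda$, depending on $C_0$. For the first batch, let $X\in\mathbb R^{d\times B}$ have columns $y_ix_i$, and let $Z_{ij}=\mathbf 1\{w_{1,j}^\top x_i>b\}$. By (1),
$$\Gamma:=\frac B{np}G_0G_0^\top=\frac1{Bnp}XZZ^\top X^\top.$$
Each estimate below holds with probability $1-O(1/\Lambda)$. For large $d$, we have $1\le b^2\le2\log(1/p)\le\Lambda$.

**The samples.** Apply covariance estimation after truncation, and apply Chebyshev's inequality using $\mathbb E[yz]=0$. For large $C_1$,
$$\|XX^\top/B-\Sigma\|\le\delta,\qquad\|X\|+|U^\top X\mathbf 1|\le\Lambda^{O(1)}\sqrt B.\tag{11}$$
Let $R$ be the Gram matrix of the vectors $x_i/|x_i|$. By (F1) and the standard bound on the norm of a Gaussian matrix, there is $\vartheta=\Lambda^{O(1)}/\sqrt d$ such that, w.o.p.,
$$\big||x_i|^2/d-1\big|\le\vartheta,\qquad|R_{ii'}|\le\vartheta\quad(i\ne i'),\qquad\|R\|\le\Lambda^{O(1)}B/d.$$

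**The activation patterns.** Condition on the batch. The columns of $Z$ are i.i.d. copies of $(\mathbf 1\{g_i>b_i\})_i$, where $g\sim N(0,R)$ and $b_i=b\sqrt d/|x_i|$. Their means $p_i=\Phi(-b_i)$ satisfy $|p_i-p|\le\Lambda^{O(1)}p/\sqrt d$.

By the Hermite expansion, their covariance is
$$\mathcal K_{ii'}=\sum_{l\ge1}\psi_l(b_i)\psi_l(b_{i'})R_{ii'}^l,$$
where $\psi_1(t)=\phi(t)$, $\psi_2(t)=t\phi(t)/\sqrt2$ and $\sum_l\psi_l(b_i)^2\le p_i$. By Mills' ratio, $\psi_1(b_i)$ and $\psi_2(b_i)$ are at most $\Lambda^{O(1)}p$.

We bound the off-diagonal part of $\mathcal K$ using $\|R-I\|$ for $l=1$ and row sums for $l\ge2$. Its norm is at most
$$\Lambda^{O(1)}p^2\big(\|R-I\|+B\vartheta^2\big)+2pB\vartheta^3\le\Lambda^{O(1)}\,p\,\frac Bd\,\big(p+d^{-1/2}\big).$$
The diagonal entries are $p_i(1-p_i)$. Thus $\|\mathcal K-pI\|\le\delta p$ for large $C_2$.

Let $\bar Z=Z\mathbf 1/n$ and $\hat{\mathcal K}=ZZ^\top/n-\bar Z\bar Z^\top$. The centered columns of $Z$ have squared norm at most $B$, so $\mathbb E|\bar Z-\mathbb E\bar Z|^2\le B/n$. Together with covariance estimation, this gives, for large $C_3$,
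$$\|\hat{\mathcal K}-pI\|\le2\delta p,\qquad|\bar Z-p\mathbf 1|\le\Lambda^{O(1)}p\sqrt{B/d}.\tag{12}$$

**The top eigenspace.** Set $\nu=X\bar Z/\sqrt{Bp}$. Equations (11) and (12) imply
$$\|\Gamma-\Sigma-\nu\nu^\top\|\le\Lambda^{O(1)}\delta,\qquad|U^\top\nu|\le\Lambda^{O(1)}\sqrt{pB/d}\le\delta.$$
The matrix $\Sigma+\nu\nu^\top-I$ has rank at most $s+1\le r$. By Weyl's inequality, $\lambda_{r+1}(\Gamma)\le1+1/(2\Lambda)$.

Let $v\in\mathcal V$ be a unit eigenvector of $\Sigma$ with eigenvalue $\lambda\ge1+1/\Lambda$, and put
$$v'=v-\frac{\nu^\top v}{1+|\nu|^2}\,\nu.$$
Both $|v'-v|$ and $|\nu\nu^\top v'|$ are at most $\delta/2$, however large $\nu$ is. Hence $|(\lambda I-\Gamma)v'|\le\Lambda^{O(1)}\delta$.

The projection $Q$ commutes with $\Gamma$, and $\lambda I-\Gamma\succeq I/(2\Lambda)$ on its range. Therefore $|Qv|\le\Lambda^{O(1)}\delta$. Since $\mathcal V$ is spanned by at most $s$ such orthonormal eigenvectors, the lemma follows. ∎

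### B.3 Proof of Lemma 3

W.o.p., $\|W_1\|\le3\sqrt{n/d}$, and the columns $w_j$ of $W_1$ satisfy
$$\big||w_j|-1\big|,\quad|U^\top w_j|,\quad|w_j^\top w_{j'}|\ \le\ d^{-1/3}\qquad(j\ne j').$$
Condition on such $U$ and $W_1$, and on $P$. The batch defining $G_1$ is still fresh. By Lemma 1 and $k\ge3$, for small $c$,
$$\frac{\Lambda B'}p\,|\mathbb Eh(w_j;x,y)|^2\le\frac{\Lambda^{O(1)}B}{p\,d^{4/3}}\le p^2,\qquad d^{-1/4}\le p^2.\tag{13}$$

Given $z$ with $|z|\le\Lambda^2$, the law of $w_j^\top x$ is within $O(d^{-1/4})$ of $N(0,1)$ in total variation. Each neuron therefore fires with probability at most $2p$. With (F1) and (13), this gives $\mathbb E|\zeta_j|^2\le\Lambda^{O(1)}$ and $\mathbb E\|G_1\|_F^2\le\Lambda^{O(1)}nd/B'$. Markov's inequality proves the first claim.

Let $\Pi$ project onto $\mathrm{span}(U,P)$, and let $J=\{j:|\Pi w_j|\le d^{-1/3}\}$. Since $\sum_j|\Pi w_j|^2\le2r\|W_1\|^2\le18rn/d$, we have $|J|\ge n/2$.

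Fix distinct $j,j'\in J$. The vector $(I-\Pi)x$ is Gaussian and independent of $(y,\Pi x)$, and $|\Pi x|\le\Lambda^{O(1)}$ w.o.p. On this event, the conditional law of $(w_j^\top x,w_{j'}^\top x)$ given $(y,\Pi x)$ is within $O(d^{-1/4})$ of $N(0,I_2)$. By (13), each of the two neurons fires with conditional probability $p+O(p^2)$, and both fire with conditional probability $O(p^2)$.

The pair $(\zeta_j,\zeta_{j'})$ is $B'^{-1/2}$ times a sum of $B'$ independent copies of
$$\sqrt{\Lambda/p}\,\big(a_jP^\top h(w_j;x,y),\ a_{j'}P^\top h(w_{j'};x,y)\big).$$
Put $\Sigma_P=\Lambda P^\top\Sigma P$, so that $I\preceq\Sigma_P\preceq\Lambda^{O(1)}I$ by Assumption 1. The displayed vector has:

- mean of norm $O(p/\sqrt{B'})$, by (13);
- covariance within $\Lambda^{O(1)}p$ of $\mathrm{diag}(\Sigma_P,\Sigma_P)$, by the firing probabilities above;
- third moment at most $\Lambda^{O(1)}p^{-3/2}$.

Since $B'\ge p^{-5}$, the Berry–Esseen bound and a comparison of the two Gaussian laws apply with error $\Lambda^{O(1)}p$. On convex sets, the law of $(\zeta_j,\zeta_{j'})$ is therefore within $\Lambda^{O(1)}p$ of $N(0,\Sigma_P)^{\otimes2}$.

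A ball of radius $\delta/2$ centered on the unit sphere has $N(0,\Sigma_P)$-measure $\pi_0\ge\Lambda^{-O(1)}\delta^r$. Let $\hat\pi$ be the fraction of $j\in J$ with $\zeta_j$ in this ball. The pair estimate and $1/n\le p$ give $\mathbb E(\hat\pi-\pi_0)^2\le\Lambda^{O(1)}p$. Thus $\hat\pi\ge\pi_0/2$, except with probability $\Lambda^{O(1)}p\,\delta^{-2r}$. A union bound over a $(\delta/2)$-net of the sphere, of size at most $(5/\delta)^r$, proves the second claim. ∎

### B.4 Proof of Lemma 4

Replace $D_\iota$ by zero when $\|D_\iota\|_F>m_\iota$. Then truncate $D_\iota h_\iota$ at norm $\Lambda^{O(1)}m_\iota$, as in (F1). W.o.p., these operations change no term.

The conditional mean of each truncated term has norm at most $m_\iota(\mu(\theta)+e^{-\Omega(\Lambda^2)})$. By Cauchy–Schwarz, these norms sum to at most $2(\sum_\iota m_\iota^2)^{1/2}$. The vector Azuma inequality bounds the centered partial sums. ∎

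### B.5 Proof of Lemma 5

Let $\omega$ be the unit vector along $(I-UU^\top)w$. Set $x_\perp=(I-UU^\top)x$ and $g=\omega^\top x$. On the event
$$\mathcal A=\{|z|\le\Lambda^2,\ g\ge3b+1\},$$
we have $w^\top x\ge|w|(0.9g-0.1)>b$, so the neuron fires. Since $g$ is independent of $(z,y)$, (F1) gives $\mathbb E[y^2\mathbf 1_{\mathcal A}]=q(1-o(1))$.

For the first claim, use $|Dx|^2\ge\frac12|Dx_\perp|^2-|DUz|^2$. On $\mathcal A$, the last term is at most $\Lambda^{-2}\|D\|_F^2$. Since $g\ge1$ on $\mathcal A$, we also have
$$\mathbb E\big[|Dx_\perp|^2\mid g,z,y\big]\ge\|D\|_F^2-\|DU\|_F^2.$$
Hence $\mathbb E|Dh|^2\ge q(\frac12-o(1))\|D\|_F^2$.

For the second claim, use $(e^\top x)^2\ge\frac12(v^\top x)^2-((e-v)^\top x)^2$. The variable $v^\top x$ depends only on $z$, and $v^\top\Sigma v\ge1$. Thus $\mathbb E[y^2\mathbf 1_{\mathcal A}(v^\top x)^2]\ge q(1-o(1))$. Given $(z,y)$ and $\mathcal A$, the mean of $((e-v)^\top x)^2$ is $O(\Lambda^{-6}(\Lambda^4+b^2))=o(1)$. The claim follows. ∎

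### B.6 Proof of Lemma 6

Expanding the square gives
$$|Y|^2=|Y_0|^2+\sum_\iota|D_\iota h_\iota|^2+2\sum_\iota(D_\iota^\top Y_{\iota-1})^\top h_\iota.$$
By Lemma 4, the last term has absolute value at most $\Lambda^{O(1)}\vartheta(1+V)$ w.o.p.

Truncate $|D_\iota h_\iota|^2$ at $\Lambda^{O(1)}m_\iota^2$. By Lemma 5 and (F1), its conditional mean remains at least $qm_\iota^2/5$. If $B'$ is the batch size, then $m_\iota^2\le V/B'$, and so $\sum_\iota m_\iota^4\le V^2/B'$. Azuma's inequality gives, w.o.p.,
$$|Y|^2\ge0.81+\frac{qV}5-\Lambda^{O(1)}\Big(\frac V{\sqrt{B'}}+\vartheta(1+V)\Big).$$
Since $q\ge\Lambda^{-O(1)}$, the right-hand side is at least $1/2+qV/8$ once $B'$ and $1/\vartheta$ exceed a sufficiently large power of $\Lambda$. ∎
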